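# Learning Local Transductions is Hard: A Proof with One Gadget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fine morphism rewrites each input symbol as one output symbol or deletes it. Jansche (2004) proved that it is NP-complete to decide whether some fine morphism agrees with a given dictionary of string pairs. We prove this theorem with one gadget, consisting of one dictionary entry: the pair $\langle xyzzs, aa\rangle$ forces $z$ to be the NOR of $x$ and $y$. The only hardness result the proof uses is the Cook–Levin theorem for circuits. The reduction needs logarithmic space, has linear size, and works unchanged for every nonempty output alphabet, including an alphabet of one letter.

**Keywords:** Machine learning, local transductions, fine morphisms, NP completeness, circuit satisfiability

## 1. Introduction

A pronunciation dictionary tells a learner how each word sounds, but not which letters are silent. Jansche (2004) showed that this missing information makes learning intractable, even when every input symbol is translated independently of its neighbors. His main theorem states that the underlying consistency problem, FMC, is NP-complete. The proof reduces from 3SAT, using two dictionary entries per variable and four per clause. It has two output letters, and he remarks that one letter would suffice at the price of a less intuitive argument.

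Related problems about morphisms between words have long been known to be NP-complete (Ehrenfeucht and Rozenberg, 1979; Angluin, 1980), even when each symbol has an image of length at most one (Fernau and Schmid, 2015). The shortest argument we know in that literature starts from positive one-in-three satisfiability (Manea and Schmid, 2019, Section 3). It carries over to FMC by turning each clause $(x,y,z)$ into the entry $\langle xyz,a\rangle$. However, this only renames positive one-in-three satisfiability as a special case of FMC. The work lies in the theorem that this special case is hard (Schaefer, 1978).

We give a complete proof that passes through neither one-in-three satisfiability nor 3SAT. It translates a Boolean circuit into a dictionary, one entry per gate, and correctness is checked by counting up to two. The arithmetic idea is not new. Groth et al. (2006) express a NAND gate by the condition $x+y+2z-2\in\{0,1\}$, and Danezis et al. (2014) linearize general two-input gates in the same way, in both cases for zero-knowledge proofs. Our gadget is the NAND condition with its bits complemented. The contribution is the observation that a single training sample expresses this condition, and that no other gadget is then needed.

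Section 2 fixes the terminology. Section 3 proves the theorem and derives its consequences for learning. Section 4 compares the proof with the alternatives and adds a short result on approximation.

## 2. The learning problem

### 2.1. Morphisms of free monoids

A local transduction produces its output by looking at successive input windows of a fixed width. If each window is regarded as one symbol, the transduction becomes a morphism of free monoids (Jansche, 2004, Section 2). Throughout, $\Sigma$ and $\Gamma$ are finite nonempty alphabets, $\varepsilon$ is the empty string, and $|u|$ is the length of the string $u$.

DEFINITION 1 (Fine morphism; Eilenberg, 1974). A function $f:\Sigma\to\{\varepsilon\}\cup\Gamma$ extends to strings by
$$f^*(u_1\cdots u_k)=f(u_1)\cdots f(u_k).$$
The map $f^*$ is a *fine morphism*. It is *very fine* if $f$ never takes the value $\varepsilon$.

### 2.2. Consistent hypotheses

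DEFINITION 2 (Dictionary). A *dictionary* is a finite (multi)set $D$ of pairs $\langle u,v\rangle\in\Sigma^*\times\Gamma^*$. Its *size* $\|D\|$ is the sum of $|u|+|v|$ over these pairs. A morphism $f^*$ is *consistent* with $D$ if $f^*(u)=v$ for each of them.

## 3. Computational complexity

### 3.1. Circuit satisfiability

For bits $x$ and $y$, the NOR $x\downarrow y$ equals 1 exactly when $x=y=0$. A *NOR circuit* is a finite list of *wires*, one of which is designated as the output. Each wire is either an input or a *gate* $z=x\downarrow y$, where $x$ and $y$ are earlier wires, possibly the same one.

PROBLEM 1 (NOR Circuit Satisfiability). *Instance:* A NOR circuit $C$ with output $w$. *Question:* Can the wires be assigned bits $\tau(\cdot)$ so that $\tau(w)=1$ and $\tau(z)=\tau(x)\downarrow\tau(y)$ at every gate $z=x\downarrow y$?

The Cook–Levin theorem, in its circuit form, says that satisfiability of Boolean circuits over $\neg,\vee,\wedge,0,1$ is NP-complete under logarithmic-space many-one reductions (see Papadimitriou, 1994, Section 8.2). The same therefore holds for Problem 1, since each gate can be replaced by at most three NOR gates:
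$$\neg x=x\downarrow x,\qquad x\vee y=\neg(x\downarrow y),\qquad x\wedge y=(\neg x)\downarrow(\neg y),\qquad 0=x\downarrow(\neg x),\qquad 1=\neg 0.$$

### 3.2. Consistency problem

PROBLEM 2 (Fine Morphism Consistency – FMC). *Instance:* A dictionary $D\subseteq\Sigma^*\times\Gamma^*$. *Question:* Is some fine morphism from $\Sigma^*$ to $\Gamma^*$ consistent with $D$?

THEOREM 1. *FMC belongs to* NP.

*Proof.* Guess $f$ on the input symbols that occur in $D$, and test $f^*(u)=v$ for each pair $\langle u,v\rangle$ of $D$. □

In the reduction, wires serve as input symbols. A wire carries 0 if the morphism deletes it, and 1 otherwise. Fix any output alphabet $\Gamma$ and a letter $a\in\Gamma$.

DEFINITION 3 (Gate gadget and reduction). Let $C$ be a NOR circuit with output $w$. Let $\Sigma$ consist of the wires of $C$ and one new symbol $s_z$ for each gate $z$. The dictionary $\mathcal D(C)$ consists of the pair $\langle w,a\rangle$ and, for each gate $z=x\downarrow y$, the pair
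$$\langle x\,y\,z\,z\,s_z,\ aa\rangle .$$

For example, the circuit with gates $p=x\downarrow x$ and $w=p\downarrow y$ computes $x\wedge\neg y$. Its dictionary is
$$\langle xxpps_p,aa\rangle,\qquad \langle pywws_w,aa\rangle,\qquad \langle w,a\rangle .$$
The only consistent fine morphism sends $x$ and $w$ to $a$ and deletes everything else.

THEOREM 2. *If $C$ has $n$ gates, then $\|\mathcal D(C)\|=7n+2$, and $\mathcal D(C)$ is computable in logarithmic space.*

*Proof.* Each gate contributes seven symbols and the output contributes two. Writing an entry only requires copying the names of the wires involved. □

THEOREM 3. *For every fixed nonempty output alphabet $\Gamma$, FMC is* NP*-hard.*

*Proof.* We show that $C$ is satisfiable iff some fine morphism is consistent with $\mathcal D(C)$.

($\Rightarrow$) Let $\tau$ satisfy $C$. Let $f$ send the wires of value 1 to $a$ and delete the other wires, so that $f(w)=a$. At a gate $z=x\downarrow y$, the values along $xyzz$ are $0011$, $1100$, $1000$ or $0100$. Hence $f^*(xyzz)$ is $aa$ or $a$. Setting $f(s_z)=\varepsilon$ or $f(s_z)=a$, respectively, completes it to $aa$. These choices do not interfere, since $s_z$ occurs in no other pair.

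($\Leftarrow$) Let $f^*$ be a consistent fine morphism, and put $\tau(u)=|f(u)|\in\{0,1\}$ for $u\in\Sigma$. Then $\tau(w)=1$. At a gate $z=x\downarrow y$, comparing lengths gives
$$\tau(x)+\tau(y)+2\tau(z)+\tau(s_z)=2 .$$
If $\tau(z)=1$, then $\tau(x)=\tau(y)=0$. If $\tau(z)=0$, then $\tau(x)+\tau(y)=2-\tau(s_z)\geq1$. In both cases $\tau(z)=\tau(x)\downarrow\tau(y)$, so $\tau$ satisfies $C$. □

### 3.3. Consequences

By Theorems 1–3, FMC is NP-complete under logarithmic-space reductions. This holds even with one output letter, input strings of length at most five, and output strings of length at most two. The corresponding numbers in Jansche's construction are two, five and three. His bound on the reduction from 3SAT is also recovered: a formula with $n$ clauses is a circuit with $O(n)$ gates, so it yields a dictionary of size $O(n)$ in logarithmic space.

Hardness of empirical risk minimization follows as in Jansche (2004). Let $L$ be a nonnegative loss function on pairs of output strings that vanishes exactly on equal strings. The average of $L(f^*(u),v)$ over $D$ is zero iff $f^*$ is consistent with $D$. Deciding whether some fine morphism meets a given risk budget is therefore NP-hard, already for budget zero.

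## 4. Conclusions and directions for further research

The hardness of FMC follows from the fact that one training sample can simulate a universal logic gate. Only the lengths of images enter the argument, which is why the output alphabet plays no role.

### 4.1. Comparison with other proofs

For a fair comparison, the route through one-in-three satisfiability has to be written out. A well-known compact version, in dictionary notation, uses $\langle v\bar v,a\rangle$ for each variable $v$ and
$$\langle \bar l_1pq,a\rangle,\qquad\langle q\,l_2\,r,a\rangle,\qquad\langle rt\,\bar l_3,a\rangle$$
for each clause $l_1\vee l_2\vee l_3$, with four new symbols $p,q,r,t$. One can also adapt the textbook reduction from 3SAT to Subset Sum (Sipser, 2013), whose slack variables act like our $s_z$. That gives the entries $\langle v\bar v,a\rangle$ and $\langle l_1l_2l_3\,pq,aaa\rangle$. We have not seen either adaptation stated for FMC.

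| Route | Starts from | Gadgets | Entries per gadget | New symbols per gadget |
|---|---|---|---|---|
| Jansche (2004) | 3SAT | variable, clause | 2, 4 | 3, 8 |
| One-in-three, written out | 3SAT | variable, clause | 1, 3 | 1, 4 |
| Subset Sum, adapted | 3SAT | variable, clause | 1, 1 | 1, 2 |
| This paper | circuits | gate | 1 | 1 |

The symbol $\bar v$ is counted as new, and the last route also has the single entry $\langle w,a\rangle$. The first three routes must tie each variable to its negation, encode clauses separately, and rely on a prior conversion to 3CNF. Ours needs none of these steps, only the NOR identities of Section 3.1. The saving is in the argument; we claim no improvement in the constant factor by which a 3CNF formula grows.

### 4.2. Complexity of approximation

Jansche (2004) also reports, with the proof deferred to his dissertation, that MAX-VFMC is APX-hard. This is the problem of maximizing the number of dictionary entries that a very fine morphism gets right. He asks whether it can be approximated within a constant factor. The folklore encoding of independent sets as jointly satisfiable conjunctions settles both points. It is independent of Section 3.

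THEOREM 4. *From a simple graph $G$ one can construct in polynomial time a dictionary over $\Gamma=\{0,1\}$, with one entry per vertex, such that a set of entries has a consistent very fine morphism iff the corresponding vertices are independent.*

*Proof.* Order the vertices, and let $\Sigma$ consist of the vertices and edges. A vertex $v$ with incident edges $e_1,\dots,e_d$ receives the entry $\langle ve_1\cdots e_d,\ 0b_1\cdots b_d\rangle$, where $b_i=0$ if $v$ is the smaller end of $e_i$, and $b_i=1$ otherwise. The entries for the two ends of an edge $e$ demand different values of $f(e)$. Among the entries of an independent set no input symbol occurs twice, so all their demands can be met. □

The optimum is thus the independence number of $G$, and any morphism that gets $k$ entries right yields an independent set of size $k$. Maximum Independent Set is APX-hard (see Ausiello et al., 1999), and for every $\delta>0$ it is NP-hard to approximate within $n^{1-\delta}$ on $n$-vertex graphs (Zuckerman, 2007). Both statements pass to MAX-VFMC, with $n$ the number of entries. In particular, it has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$.

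### 4.3. Restricted dictionaries

In all these reductions the input alphabet grows with the instance. This cannot be avoided unless $\mathrm P=\mathrm{NP}$, since a fixed $\Sigma$ leaves only $(|\Gamma|+1)^{|\Sigma|}$ hypotheses to test. Dictionaries obtained from overlapping windows over real words have further structure. Whether that structure permits efficient exact learning is not decided by the results above.
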